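\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[top=2.4cm,bottom=3.2cm,left=1.8cm,right=1.8cm]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\title{\LARGE \bf A short proof of the identifiability and observability\\ of the SIR model with quarantine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hamelin, Iggidr, Rapaport, Sallet and Souza proved that the three rates of the SIR model with quarantine, and the initial number of infected individuals, are determined by the flow into quarantine and the size of the quarantined population. In their setting the total population is known, and nobody is quarantined or recovered at the initial time. We give a short proof of this theorem in the same setting. It uses two derivatives of the outputs instead of three, and solves only equations of degree one. It holds for all positive rates, without the assumption that the reproduction number exceeds one.
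\end{abstract}

\section{Introduction}

Fitting an epidemic model to data gives meaningful parameter values only if different values produce different measurements. This property, known as structural identifiability \cite{BA}, has been studied for models of HIV infection \cite{XM} and for the SIR model \cite{Evans}, among others; see the survey \cite{survey}. For the SIR model with a quarantine compartment \cite{HML}, identifiability and observability were established by Hamelin, Iggidr, Rapaport, Sallet and Souza \cite[Proposition~1]{HIRSS}. Their proof differentiates the first output three times and derives a quadratic equation for an auxiliary variable. The relevant root is selected by computing signs at time $0$, under the assumption $\mathcal R_0>1$, and extending them by continuity. We know of no simpler earlier proof. (Our comparisons and equation numbers refer to \cite{HIRSS}; we have not checked the full text of its conference version \cite{IFAC}.)

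We show here that the third derivative, the quadratic equation and the choice of a root can all be avoided. The initial slope of the epidemic growth rate is a product of two factors, and \emph{one of these factors is itself a measured quantity}. A division gives the other factor, and the parameters follow. This slope already appears in \cite[eq.~(8)]{HIRSS}, where it serves to determine signs. Our first steps, equations \eqref{rho}--\eqref{gdot} below, also follow that paper and are rederived here. Reading parameters from derivatives at the initial time is the classical Taylor series approach of Pohjanpalo \cite{Poh}.

We also shorten the proof for the simplified model \cite[Proposition~2]{HIRSS}. There we evaluate a linear relation at two times instead of differentiating it again, a known device developed in general form by Kubik, Rapaport, Ivorra and Ramos \cite{KRIR}. The approximate observer of \cite[Section~6]{HIRSS} answers a separate question and is not considered.

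\section{The models}

A population of size $N>0$ is divided into susceptible ($S$), infected ($I$), quarantined ($Q$) and recovered ($R$) individuals. With transmission rate $\beta$, quarantine rate $\alpha$ and recovery rate $\rho$, all positive, the first model of \cite{HIRSS} is
\begin{equation}
\label{model1}
\left\{\begin{array}{lll}
\dot S & = & -\beta SI/(N-Q)\\
\dot I & = & \beta SI/(N-Q)-(\rho+\alpha)I\\
\dot Q & = & \alpha I-\rho Q\\
\dot R & = & \rho I+\rho Q .
\end{array}\right.
\end{equation}
The simplified model keeps the last two equations and replaces the first two by
\begin{equation}
\label{model2}
\dot S=-\beta SI/N, \qquad \dot I=\beta SI/N-(\rho+\alpha)I .
\end{equation}
In both cases the initial condition is
\begin{equation}
\label{init}
(S,I,Q,R)(0)=(N-\varepsilon,\varepsilon,0,0), \qquad 0<\varepsilon<N .
\end{equation}
No condition is imposed on the reproduction number $\mathcal R_0=\beta/(\rho+\alpha)$.

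Let us recall the usual positivity properties. The variables $S$ and $I$ stay positive, since each solves a scalar homogeneous linear equation. Hence $Q(t)=\alpha\int_0^t e^{-\rho(t-s)}I(s)\,ds>0$ for $t>0$, and $R\geq0$. From $S+I+Q+R=N$ one gets $\dot Q\leq\alpha(N-Q)$, and so $N-Q(t)\geq Ne^{-\alpha t}>0$. The solutions are therefore defined and smooth for all $t\geq 0$.

\section{The identification problem}

The data are the number $N$ and, on an interval $[0,T]$, the observation
\begin{equation}
\label{obs}
y=(y_1,y_2):=(\alpha I,\,Q).
\end{equation}
The unknown is $\theta=(\alpha,\beta,\rho,\varepsilon)$, which ranges over $\Theta=(0,\infty)^3\times(0,N)$.

\begin{defi}
\label{defi}
A model with initial condition \eqref{init} is identifiable and observable for the observation \eqref{obs} if, for some $T>0$, the map $\theta\mapsto y|_{[0,T]}$ is injective on $\Theta$.
\end{defi}

This is the notion of \cite[Definition~1]{HIRSS}. That definition also asks for injectivity in $(\alpha,\beta,\rho)$ at fixed $\varepsilon$, which follows by restriction.

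We call a quantity \emph{known} when it is determined by $N$ and $y|_{[0,T]}$. In both models, the equation for $Q$ shows that $\rho$ is known, and hence so is the function $g$ below:
\begin{equation}
\label{rho}
\rho=\frac{y_1(T)-\dot y_2(T)}{y_2(T)}, \qquad g:=\frac{\dot y_1}{y_1}+\rho .
\end{equation}
Since $\varepsilon=y_1(0)/\alpha$, it remains to show that $\alpha$ and $\beta$ are known.

\section{Analysis of the first model}

\begin{prop}
\label{prop1}
Model \eqref{model1} with initial condition \eqref{init} is identifiable and observable for the observation \eqref{obs}. Every $T>0$ is suitable in Definition~\ref{defi}.
\end{prop}

\begin{proof}
The equation for $I$ reads
\begin{equation}
\label{g}
g+\alpha=\frac{\beta S}{N-Q},
\end{equation}
and logarithmic differentiation gives
\begin{equation}
\label{gdot}
\dot g=(g+\alpha)\left(\frac{\dot S}{S}+\frac{\dot Q}{N-Q}\right)
=-(g+\alpha)\,\frac{(\beta-\alpha)I+\rho Q}{N-Q}.
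\end{equation}
Put $x=\varepsilon/N\in(0,1)$. At time $0$, equations \eqref{obs}, \eqref{g} and \eqref{gdot} provide three known numbers:
\begin{equation}
\label{abc}
a:=\frac{y_1(0)}{N}=\alpha x, \qquad
b:=g(0)+a=(\beta-\alpha)(1-x), \qquad
c:=-\dot g(0)=\beta x\,(\beta-\alpha)(1-x).
\end{equation}

If $b\neq0$, then $\beta x=c/b$ is known, and so is the nonzero number $\beta-\alpha=g(0)+\beta x$. This gives $x=(\beta x-a)/(\beta-\alpha)$, and then $\alpha=a/x$ and $\beta=c/(bx)$.

If $b=0$, then $\beta=\alpha$, and \eqref{gdot} at time $T$ gives
\[
\beta=\alpha=-g(T)-\frac{(N-y_2(T))\,\dot g(T)}{\rho\,y_2(T)} .
\]
As $b$ is known, the data also decide which of the two cases occurs.
\end{proof}

Under the assumption $\mathcal R_0>1$ of \cite{HIRSS} one has $\beta>\alpha$, so only the first case is needed.

\section{Analysis of the simplified model}

\begin{prop}
\label{prop2}
Model \eqref{model2} with initial condition \eqref{init} is identifiable and observable for the observation \eqref{obs}. Every $T>0$ is suitable in Definition~\ref{defi}.
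\end{prop}

\begin{proof}
Now $g+\alpha=\beta S/N$, so $\dot g=-(g+\alpha)\beta I/N<0$. With $I=y_1/\alpha$ this becomes
\[
-\frac{N\dot g}{y_1}=\frac{\beta}{\alpha}\,g+\beta .
\]
The known point $(g,-N\dot g/y_1)$ thus moves on the line with slope $\beta/\alpha$ and intercept $\beta$. Since $g(T)<g(0)$, its positions at times $0$ and $T$ determine this line, hence $\beta$ and $\alpha$.
\end{proof}

\section{Parameter reconstruction}

The following complement, which is not needed above, gives formulas that involve the initial time only. It also explains why the case $\beta=\alpha$ was treated apart.

\begin{prop}
\label{prop3}
Consider model \eqref{model1} with initial condition \eqref{init} and known $N$. The values $y(0)$, $\dot y(0)$, $\ddot y(0)$ determine $\theta$ within $\Theta$ if and only if $\beta\neq\alpha$. In that case, with $a$, $b$, $c$ defined by \eqref{abc},
\begin{equation}
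\label{formulas}
\rho=\frac{\dot y_1(0)-\ddot y_2(0)}{y_1(0)}, \qquad
\frac{\varepsilon}{N}=x=\frac{c-ab}{b^2+c-ab}, \qquad
\alpha=\frac ax, \qquad \beta=\frac{c}{bx}.
\end{equation}
\end{prop}

\begin{proof}
The formula for $\rho$ holds on all of $\Theta$, because $\ddot y_2=\dot y_1-\rho\dot y_2$ and $\dot y_2(0)=y_1(0)>0$. The given values therefore determine $g(0)$ and $\dot g(0)$, hence $a$, $b$ and $c$.

Suppose $\beta\neq\alpha$, that is, $b\neq0$. By \eqref{abc} one has $c-ab=(\beta-\alpha)bx$ and $b^2+c-ab=(\beta-\alpha)b\neq0$, which proves \eqref{formulas}.

Suppose $\beta=\alpha$. Then $g(0)=-a$ and $\dot g(0)=0$, so
\[
y(0)=Na\,(1,\,0), \qquad
\dot y(0)=Na\,(-a-\rho,\,1), \qquad
\ddot y(0)=Na\,\big((a+\rho)^2,\,-a-2\rho\big).
\]
These values depend only on $\rho$ and on the product $\alpha\varepsilon=Na$, so they do not determine $\varepsilon$.
\end{proof}

In particular, the vanishing of $Q(0)$ does not prevent the recovery of $\rho$ from derivatives at time $0$, contrary to a remark in \cite[Section~3]{HIRSS}.

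\section{Numerical illustration}

The proof of Proposition~\ref{prop1} can be followed by hand. Take the values $N=10^5$, $\alpha=0.07$, $\beta=0.4$, $\rho=0.1$ of \cite{HIRSS}, with $\varepsilon=10$ in \eqref{init}. The exact data are
\[
a=7\cdot10^{-6}, \qquad g(0)=0.32996, \qquad c=1.319868\cdot10^{-5}.
\]
One finds in turn $b=0.329967$, $\beta x=4\cdot10^{-5}$, $\beta-\alpha=0.33$ and $x=10^{-4}$. This returns $\alpha=0.07$, $\beta=0.4$ and $\varepsilon=10$.

\section{Conclusion}

When $N$ is known and nobody is initially quarantined or recovered, both models are identifiable and observable for all positive rates, on any interval $[0,T]$ with $T>0$. For the first model with $\beta\neq\alpha$, this comes down to the identity $c=\beta x\,b$, in which $b$ and $c$ are measured. The formulas require exact derivatives, and we make no claim about their accuracy on noisy data.

\begin{thebibliography}{9}

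\bibitem{BA}
R.~Bellman and K.~J. {\AA}str\"om.
On structural identifiability.
\emph{Math. Biosci.}, 7:329--339, 1970.

\bibitem{survey}
N.~Cunniffe, F.~Hamelin, A.~Iggidr, A.~Rapaport, and G.~Sallet.
Observability, identifiability and epidemiology -- a survey.
arXiv:2011.12202.

\bibitem{Evans}
N.~D. Evans, L.~J. White, M.~J. Chapman, K.~R. Godfrey, and M.~J. Chappell.
The structural identifiability of the susceptible infected recovered model with seasonal forcing.
\emph{Math. Biosci.}, 194(2):175--197, 2005.

\bibitem{HIRSS}
F.~Hamelin, A.~Iggidr, A.~Rapaport, G.~Sallet, and M.~O. Souza.
Identifiability and observability of the SIR model with quarantine.
arXiv:2103.04614, 2021.

\bibitem{IFAC}
F.~Hamelin, A.~Iggidr, A.~Rapaport, G.~Sallet, and M.~O. Souza.
About the identifiability and observability of the SIR epidemic model with quarantine.
In \emph{22nd IFAC World Congress, Yokohama}, pages 4025--4030, 2023.
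doi:10.1016/j.ifacol.2023.10.1384.

\bibitem{HML}
H.~Hethcote, Z.~Ma, and S.~Liao.
Effects of quarantine in six endemic models for infectious diseases.
\emph{Math. Biosci.}, 180:141--160, 2002.

\bibitem{KRIR}
A.~B. Kubik, A.~Rapaport, B.~Ivorra, and \'A.~M. Ramos.
About identifiability and observability for a class of dynamical systems.
arXiv:2408.11482, 2024.

\bibitem{Poh}
H.~Pohjanpalo.
System identifiability based on the power series expansion of the solution.
\emph{Math. Biosci.}, 41:21--33, 1978.

\bibitem{XM}
X.~Xia and C.~H. Moog.
Identifiability of nonlinear systems with application to HIV/AIDS models.
\emph{IEEE Trans. Automat. Control}, 48(2):330--336, 2003.

\end{thebibliography}

\end{document}
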